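# Sharp Detection Boundaries for Correlation Structures of Gaussian Matrix-Valued Observations without the Kronecker Product Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests on the row correlations of $n$ independent $p\times q$ matrices, such as the returns of $p$ industries over $q$ months in $n$ countries, usually assume a Kronecker product covariance. For i.i.d. Gaussian observations, we determine the cost of dropping this assumption. Let $p\to\infty$ and $\log p/n^2\to\lambda<\infty$, and put $c_\infty(\lambda)=\{(e^{4\lambda}-1)/\lambda\}^{1/2}$, with $c_\infty(0)=2$. If $\log^2p=o(nq)$, the sharp detection boundary for the largest standardized covariance in the one-sample problem is $c_\infty(\lambda)\sqrt{\log p}$. It is attained by a test whose level is guaranteed for every $n\ge2$, every $p$ and $q$, and every temporal covariance. If $\log^5p=o(nq)$ and each pair of rows has a well-conditioned covariance, the boundary for comparing two correlation matrices is $c_\infty(2\lambda)\sqrt{\log p}$, where $n$ is the smaller sample size. The correlations need not be sparse. Both lower bounds use covariances whose condition number is a sufficiently large constant. In the one-sample problem, the constant 2 is attainable for a single well-conditioned Kronecker product whatever $n\ge2$ is. For sums of two or more products, it is attainable if and only if $\lambda=0$.

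## 1 Introduction

An investor who compares the co-movement of industries in emerging and developed markets has long time series but few countries. The months are dependent, so they cannot be treated as replicates. Chen et al. (2023) proposed to regard each country as one matrix-valued observation $X_k\in\mathbb R^{p\times q}$, with industries in rows and months in columns, and to assume
$$\Sigma=\operatorname{Cov}(\operatorname{vec}X_k)=B\otimes A .$$
They estimate the temporal covariance $B$, whiten the data, and test hypotheses on $A$ with a maximum statistic.

This model forces all industries to have the same temporal dependence. Chen et al. point out that several independent factors lead to a sum of Kronecker products, and they leave that extension open. Their theory also needs $q^3\ll np$ when $B$ is unstructured and, in the two-sample problem, nearly all correlations close to zero. Their data have $n\approx20$, $p=30$, $q=198$ and pervasive positive correlation.

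We therefore let $\Sigma$ be an arbitrary positive definite matrix. Write $\Sigma_{ij}$ for the $q\times q$ cross-covariance of rows $i$ and $j$. The time-averaged covariances and correlations are
$$a_{ij}=q^{-1}\operatorname{tr}\Sigma_{ij},\qquad r_{ij}=a_{ij}/(a_{ii}a_{jj})^{1/2},\qquad R_A=(r_{ij}).$$
The **one-sample hypothesis** of non-correlation is
$$H_0:\ \Sigma_{ij}=0\ \text{ for all } i\ne j .$$
For two independent groups $g=1,2$, the **two-sample hypothesis** is
$$H_0^*:\ R_A^{(1)}=R_A^{(2)} .$$
In the Kronecker model these are the hypotheses of Chen et al. Locating the pairs that violate them is the **support recovery** problem.

Our main finding is that, without the Kronecker assumption, the data supply about $n^2$ degrees of freedom for standardizing each entry under $H_0$, and about $n^2/2$ under $H_0^*$. Student tests with these degrees of freedom are valid. Under the conditions of Section 4, no test has a smaller detection constant, although a test may use all $p$ rows and arbitrarily long series. With 21 countries, our two statistics have 440 and 230 degrees of freedom. A $t$-test across countries has 20.

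### 1.1 Literature Review

For vector-valued data, maximum-type tests of covariance and correlation matrices were developed by Cai, Liu and Xia (2013) and Cai and Zhang (2016). For matrix-valued data with Kronecker covariance, Xia and Li (2017) treat precision matrices and Chen et al. (2023) treat correlations. Hoff (2016) shows the limits of testing with a single matrix. Recent work gives optimal or nearly optimal estimation rates within the Kronecker model (Franks et al., 2021; He and Cheng, 2026) and tests of the model itself (Sung and Hoff, 2025; Masak et al., 2026). Tsiligkaridis and Hero (2013) estimate sums of Kronecker products. We know of no earlier sharp detection boundary for row correlations under such sums or under an unrestricted covariance. Table 1 compares our setting with the closest one.

| | Chen et al. (2023) | This article |
|---|---|---|
| Form of the covariance | $B\otimes A$ | unrestricted |
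| Distribution | sub-Gaussian | Gaussian |
| Upper limit on $q$ | $q^3\ll np$ | none |
| Correlations under $H_0^*$ | nearly all small | may be dense |
| One-sample level | asymptotic | finite-sample |
| Optimality | rate | constant, for $\lambda<\infty$ |

*Table 1: Comparison of settings and guarantees. Our conditions are given in Section 4.*

Our statistics also have predecessors. The one-sample variance estimator is essentially that of Kiefer (1980) for panel regression. Student limits with order $n^2$ degrees of freedom, as the length of the vectors grows, were found by Székely and Rizzo (2013) for distance correlation and by Li (2022) for means. Yuan and Shou (2025) compare matched with mismatched replicates to obtain distribution-free $p$-values as small as $n^{-n}$. Our finite-sample inequality, and its proof through an integral formula for the tail, are in the tradition of Bakirov and Székely (2006). Their bound with $n-1$ degrees of freedom underlies the test of Ibragimov and Müller (2010).

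### 1.2 Beyond the Kronecker Product Model

Let $\mathcal K_L$ be the set of sums of at most $L$ Kronecker products $B_l\otimes A_l$ with positive definite factors. Such sums arise from independent factors with different persistence.

Under $H_0$, the inner product of rows $i$ and $j$ has variance
$$\omega_{ij}^2=\operatorname{tr}(\Sigma_{ii}\Sigma_{jj}).$$
In $\mathcal K_1$ this is $a_{ii}a_{jj}$ times one common number, which all pairs help to estimate. In $\mathcal K_2$ a single pair can have its own variance. Theorem 4 shows that this possibility already produces most of the difficulty of the unrestricted problem.

### 1.3 Roadmap

Sections 2 and 3 give the one-sample and two-sample procedures. Section 4 states their properties and the lower bounds, and Section 5 concludes. The Supplement contains a theorem on support recovery and all proofs.

## 2 One-Sample Testing of Non-correlation

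Let $X_1,\dots,X_n$ be i.i.d. centered Gaussian matrices, with $n,p\ge2$. Let $Y_i$ be the $n\times q$ matrix whose $k$th row is row $i$ of $X_k$. For an $n\times n$ matrix $M$, put $M^\circ=M-n^{-1}(\operatorname{tr}M)I_n$.

### 2.1 Global Testing Procedure

Fix $i<j$ and consider $M=Y_iY_j'$. Its diagonal entries pair the two industries within a country, and have mean $qa_{ij}$. Its off-diagonal entries pair different countries. They have mean zero and variance $\omega_{ij}^2$ whether or not $H_0$ holds. This suggests the statistic
$$T_{ij}=\frac{\operatorname{tr}M/\sqrt n}{\|M^\circ\|_F/\sqrt\nu},\qquad \nu=n^2-1,$$
with $T_{ij}=0$ if $M=0$.

Let $t_\nu$ denote a Student variable with $\nu$ degrees of freedom. For a fixed $\alpha\in(0,1)$, define $u_\alpha(\nu)$ and $\underline t_n$ by
$$P\{|t_\nu|\ge u_\alpha(\nu)\}=\alpha\Big/\binom p2,\qquad \underline t_n=\Big\{\frac{12(n^2-1)}{3n^2-8}\Big\}^{1/2}.$$
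The number $\underline t_n$ decreases from 3 to 2. The test is
$$\Phi_\alpha=I\Big(\max_{i<j}|T_{ij}|\ge u_\alpha(\nu)\vee\underline t_n\Big).$$

**Remark 1.** The data may first be replaced by $X_kF$ for a fixed invertible filter $F$, since this preserves $H_0$. Under $H_0$ the level is also preserved if the filter for the pair $(i,j)$ is computed from the other rows. Thus a working Kronecker model can be used for whitening without being trusted for validity.

**Remark 2.** An unknown common mean is removed by taking $n-1$ orthonormal contrasts of the observations. All results then apply with $n-1$ in place of $n$.

### 2.2 Support Recovery Procedure

We select the pairs
$$\hat\Psi=\{(i,j):i<j,\ |T_{ij}|\ge u_\alpha(\nu)\vee\underline t_n\}.$$
Theorem 1 bounds the probability of any false selection by $\alpha$ in finite samples.

## 3 Two-Sample Testing of Correlation Matrix Equality

The groups have sizes $n_1,n_2\ge2$. Under $H_0^*$ the rows may be strongly dependent, including through leads and lags, so the standardization must change.

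Within group $g$, suppressing the superscript, let
$$\hat a_{ij}=\frac{\operatorname{tr}(Y_iY_j')}{n_gq},\qquad \hat r_{ij}=\frac{\hat a_{ij}}{(\hat a_{ii}\hat a_{jj})^{1/2}},\qquad \hat Y_i=\hat a_{ii}^{-1/2}Y_i .$$
Let $z_i\in\mathbb R^q$ be row $i$ of one observation divided by $a_{ii}^{1/2}$. The influence function of $\hat r_{ij}$ has variance
$$\vartheta_{ij}=q^{-2}\operatorname{Var}\{z_i'z_j-\tfrac12r_{ij}(z_i'z_i+z_j'z_j)\}.$$
We estimate it by evaluating the corresponding bilinear form at all pairs of countries:
$$\hat\Gamma_{ij}=\frac1{2q}\big\{\hat Y_i\hat Y_j'+\hat Y_j\hat Y_i'-\hat r_{ij}(\hat Y_i\hat Y_i'+\hat Y_j\hat Y_j')\big\},\qquad 
\hat\vartheta_{ij}=\frac{\|\hat\Gamma_{ij}\|_F^2}{\nu_g}.$$
Here $\nu_g=n_g(n_g+1)/2-1$ is the dimension of the space of symmetric traceless matrices, to which $\hat\Gamma_{ij}$ belongs. With $\nu^*=\min(\nu_1,\nu_2)$, define
$$T_{ij}^*=\frac{\hat r_{ij}^{(1)}-\hat r_{ij}^{(2)}}{(\hat\vartheta_{ij}^{(1)}/n_1+\hat\vartheta_{ij}^{(2)}/n_2)^{1/2}},\qquad 
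\Phi_\alpha^*=I\Big(\max_{i<j}|T_{ij}^*|\ge u_\alpha(\nu^*)\Big).$$
The support $\Psi^*=\{(i,j):i<j,\ r_{ij}^{(1)}\ne r_{ij}^{(2)}\}$ is estimated by
$$\hat\Psi^*(\tau)=\{(i,j):i<j,\ |T_{ij}^*|\ge\tau\sqrt{\log p}\}.$$

## 4 Theoretical Properties

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $C$ for constants that may change from line to line. Let $\mathcal S_\kappa$ be the set of $\Sigma$ with all eigenvalues in $[1/\kappa,\kappa]$. Put
$$c_\infty(\lambda)=\Big(\frac{e^{4\lambda}-1}{\lambda}\Big)^{1/2},\qquad c_\infty(0)=2,\qquad c_\infty(\infty)=\infty .$$

### 4.1 Theoretical Properties for Testing of Non-correlation

The level of the test requires no regularity condition.

**Theorem 1.** *Let $n\ge2$ and $q\ge1$. Suppose that $Y_i$ has i.i.d. centered Gaussian rows and is independent of $Y_j$, whose law is arbitrary. Then*
$$P(|T_{ij}|\ge t)\le P(|t_{n^2-1}|\ge t)\qquad\text{for all }t\ge\underline t_n .$$
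*Equality holds in the limit $q\to\infty$ for Gaussian white noise. Consequently $\Phi_\alpha$ has level $\alpha$, and for every $\Sigma$ the set $\hat\Psi$ contains a pair with $\Sigma_{ij}=0$ with probability at most $\alpha$.*

The bound is uniform in $\Sigma$, so it also holds when $\Sigma$ is random and shared by the countries. This covers heavy tails generated by common stochastic volatility.

Following Cai, Liu and Xia (2013) and Chen et al. (2023), we measure an alternative by its largest standardized entry:
$$\mu_{ij}=\frac{\sqrt n\operatorname{tr}\Sigma_{ij}}{\omega_{ij}},\qquad 
\mathcal U(c)=\Big\{\Sigma:\max_{i<j}|\mu_{ij}|\ge c\sqrt{\log p}\Big\}.$$
In the Kronecker model, $\mu_{ij}=\sqrt n\,r_{ij}\operatorname{tr}B/\|B\|_F$, which becomes $\sqrt{nq}\,r_{ij}$ after exact whitening. We use two asymptotic conditions.

- **(C1)** $p\to\infty$ and $\log p/n^2\to\lambda\in[0,\infty]$.
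- **(C2)** $\log^2p=o(nq)$.

**Theorem 2.** *Suppose that (C1) holds with $\lambda<\infty$, and let $q$ be arbitrary. If $c>c_\infty(\lambda)$, then*
$$\inf_{\Sigma\in\mathcal U(c)}P(\Phi_\alpha=1)\to1 .$$

No test improves this constant.

**Theorem 3.** *Suppose that (C1) and (C2) hold, and let $0<c<c_\infty(\lambda)$. There is $\kappa=\kappa(c,\lambda)$ such that any tests $\phi$ of level $\alpha$ for $H_0$ over $\mathcal S_\kappa$ satisfy*
$$\limsup\ \inf_{\Sigma\in\mathcal U(c)\cap\mathcal S_\kappa}P(\phi=1)\le\alpha .$$

We next consider sums of Kronecker products. For $\lambda\in(0,\infty]$, define
$$c_2(\lambda)^2=\sup_{0<v\le1}\frac{4+\lambda^{-1}\log\{v(2-v)\}}{v}.$$

**Theorem 4.** *Suppose that (C1) and (C2) hold.*

*(i) For every $\lambda$, $\kappa$ and $c>2$, there are tests whose size over $\mathcal K_1\cap\mathcal S_\kappa$ tends to 0 and whose power tends to 1 uniformly over $\mathcal U(c)\cap\mathcal K_1\cap\mathcal S_\kappa$.*

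*(ii) If $\lambda>0$ and $0<c<c_2(\lambda)$, the conclusion of Theorem 3 holds with $\mathcal K_2\cap\mathcal S_\kappa$ in place of $\mathcal S_\kappa$. Moreover,*
$$c_2(\lambda)>2,\qquad c_2(\lambda)\ge\sqrt{\log2}\;c_\infty(\lambda).$$

Together, Theorems 2 and 4 show that for every $L\ge2$ the constant 2 remains attainable over $\mathcal K_L$ exactly when $\log p=o(n^2)$. When $0<\lambda<\infty$, two terms already force a detection constant of at least 83% of the unrestricted one.

### 4.2 Theoretical Properties for Testing of Correlation Matrix Equality

Here $n=\min(n_1,n_2)$. The two sample sizes need not be comparable.

- **(C1\*)** $\log p=O(n^2)$ and $\log^5p=o(nq)$.
- **(C2\*)** For some fixed $\kappa$, in both groups and for all $i<j$, the covariance of $(z_i',z_j')'\in\mathbb R^{2q}$ has eigenvalues in $[1/\kappa,\kappa]$.

Condition (C2\*) involves only two rows at a time, so it allows a market factor that correlates all industries. It holds on each $\mathcal S_\kappa$, with constant $\kappa^2$. Condition (C1\*) allows $n$ and $p$ to stay fixed while $q\to\infty$.

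**Theorem 5.** *Under (C1\*), uniformly over covariances satisfying (C2\*),*
$$P\Big(\max_{i<j,\ (i,j)\notin\Psi^*}|T_{ij}^*|\ge u_\alpha(\nu^*)\Big)\le\alpha+o(1).$$
*In particular, $\Phi_\alpha^*$ has asymptotic level $\alpha$.*

Define
$$\mu_{ij}^*=\frac{r_{ij}^{(1)}-r_{ij}^{(2)}}{(\vartheta_{ij}^{(1)}/n_1+\vartheta_{ij}^{(2)}/n_2)^{1/2}},\qquad
\mathcal U^*(c)=\Big\{(\Sigma^{(1)},\Sigma^{(2)}):\max_{i<j}|\mu_{ij}^*|\ge c\sqrt{\log p}\Big\}.$$

**Theorem 6.** *Suppose that (C1) and (C1\*) hold, and let $c>c_\infty(2\lambda)$. Then $P(\Phi_\alpha^*=1)\to1$ uniformly over the members of $\mathcal U^*(c)$ satisfying (C2\*).*

**Theorem 7.** *Suppose that (C1) and (C2) hold, and let $0<c<c_\infty(2\lambda)$. There is $\kappa=\kappa(c,\lambda)$ such that any tests $\phi$ of level $\alpha$ for $H_0^*$ over $\mathcal S_\kappa\times\mathcal S_\kappa$ satisfy*
$$\limsup\ \inf_{\mathcal U^*(c)\cap(\mathcal S_\kappa\times\mathcal S_\kappa)}P(\phi=1)\le\alpha .$$

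The factor 2 in $c_\infty(2\lambda)$ comes from leads and lags. They allow the symmetric and antisymmetric parts of $Y_iY_j'$ to have different variances, and only the symmetric part reflects the variance of $\hat r_{ij}$.

## 5 Conclusions

Under the stated conditions, correlation structures of Gaussian matrix-valued data can be tested without a Kronecker model and without estimating a temporal covariance. The cost is governed by $\log p/n^2$, and it vanishes to first order when the number of countries is much larger than $\sqrt{\log p}$.

The results have limits. They do not cover the general sub-Gaussian model of Chen et al. (2023), or countries whose covariances differ within a group. Optimality refers to the standardized classes $\mathcal U(c)$ and $\mathcal U^*(c)$. Whitening can increase the signal of a particular alternative, and we have not analyzed power with an estimated filter. The lower bounds use nonstationary covariances, so they do not determine the boundary under stationarity. The exact constant for $\mathcal K_2$ with $0<\lambda<\infty$ also remains open.

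---

# Supplementary Material

## A.1 Theorem on Support Recovery

**Theorem 8.** *Suppose that (C1) and (C1\*) hold. Let $\tau>c_\infty(2\lambda)$ and $c>\tau+2(1+2\lambda\tau^2)^{1/2}$. Then $P\{\hat\Psi^*(\tau)=\Psi^*\}\to1$, uniformly over covariances that satisfy (C2\*) and have $|\mu_{ij}^*|\ge c\sqrt{\log p}$ for all $(i,j)\in\Psi^*$.*

For $\lambda=0$, every $c>4$ is covered by a suitable $\tau$.

## A.2 Proofs of Theorems

Conditioning on the denominator of $t_\nu$ and using $P(|N(0,1)|\ge s)\le e^{-s^2/2}$ gives
$$P(|t_\nu|\ge t)\le(1+t^2/\nu)^{-\nu/2},\qquad u_\alpha(\nu)^2\le\nu\{(p^2/\alpha)^{2/\nu}-1\}.\tag{1}$$
Hence, under (C1) with $\lambda<\infty$,
$$u_\alpha(n^2-1)\le\{c_\infty(\lambda)+o(1)\}\sqrt{\log p},\qquad u_\alpha(\nu^*)\le\{c_\infty(2\lambda)+o(1)\}\sqrt{\log p}.\tag{2}$$

**Proof of Theorem 1.** Condition on $Y_j$. The rows of $M$ are then i.i.d. $N(0,S)$ with $S=Y_j\Sigma_{ii}Y_j'$. The statistic is invariant under orthogonal conjugation of $M$. We may therefore assume that the columns of $M$ are independent $N(0,\sigma_k^2I_n)$ vectors, with the $\sigma_k$ not all zero. Put
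$$R=\frac{(\operatorname{tr}M)^2}{n\|M\|_F^2}\in[0,1],\qquad\text{so that}\qquad T_{ij}^2=\frac{\nu R}{1-R}.$$
For $b>0$ let
$$x_k=\frac{b\sigma_k^2}{1+b\sigma_k^2},\qquad y=\frac1n\sum_kx_k,\qquad \Pi=\prod_k(1-x_k)^{n/2}.$$
Weighting the law of $M$ by $e^{-b\|M\|_F^2/2}$ gives $\Pi$ times a centered Gaussian law under which $\operatorname{tr}M$ has variance $ny/b$. For integers $m\ge1$, the identity $w^{-m}=\{2^m(m-1)!\}^{-1}\int_0^\infty b^{m-1}e^{-bw/2}db$ thus yields
$$\int_0^1s^{m-1}P(R>s)\,ds=\frac{ER^m}{m}=\frac{(2m-1)!!}{2^mm!}\int_0^\infty y^m\,\Pi\,\frac{db}b .$$
By the beta integral,
$$\frac{(2m-1)!!}{2^mm!}\,y^m=\frac1\pi\int_0^ys^{m-1}\Big(\frac s{y-s}\Big)^{1/2}ds .$$
Finite measures on $[0,1]$ are determined by their moments. Hence, for almost every $s$,
$$P(R>s)=\frac1\pi\int_{\{b:\,y>s\}}\Big(\frac s{y-s}\Big)^{1/2}\Pi\,\frac{db}b .$$

Change variables using $b\,dy/db=n^{-1}\sum_kx_k(1-x_k)>0$. If $s/(1-s)\ge12/(3n^2-8)$, Lemma 1 gives
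$$P(R>s)\le\frac1\pi\int_s^1\Big(\frac s{y-s}\Big)^{1/2}\frac{(1-y)^{n^2/2}}{y(1-y)}\,dy .$$
When the $\sigma_k$ are equal, this is an equality. In that case $M$ has i.i.d. normal entries and $T_{ij}$ has the law $t_\nu$. Right continuity extends the comparison to every $s$ in the stated range. Also $P(R=s)=0$, because this event is the zero set of a nonzero polynomial. The range of $s$ corresponds to $t\ge\underline t_n$, which proves the inequality.

For white noise, $S/q\to I_n$ in probability, which gives the limiting equality. The remaining claims follow from the union bound. ∎

**Proof of Theorem 2.** Here $n\to\infty$. Take a pair with $|\mu_{ij}|\ge c\sqrt{\log p}$ and write $\omega=\omega_{ij}$. Represent the two rows of one observation as $F_1g$ and $F_2g$, with $g$ standard normal. Then
$$\operatorname{Var}(M_{kk})\le2\|F_1'F_2\|_F^2=2\omega^2,$$
so $\operatorname{tr}M/(\sqrt n\,\omega)=\mu_{ij}+O_P(1)$. The diagonal of $M^\circ$ contributes $O_P(n\omega^2)$ to $\|M^\circ\|_F^2$.

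For $k\ne l$ we have $EM_{kl}^2=\omega^2$ and $EM_{kl}^4\le9\omega^4$. Entries with disjoint index sets are independent. Thus $\sum_{k\ne l}M_{kl}^2$ has mean $n(n-1)\omega^2$ and variance $O(n^3\omega^4)$. Uniformly in $\Sigma$ and $q$,
$$T_{ij}=\{\mu_{ij}+O_P(1)\}\{1+o_P(1)\},$$
and (2) completes the proof. ∎

**A construction for the lower bounds.** Fix disjoint sets $\mathcal I_1,\mathcal I_2$ of $\lfloor p/2\rfloor$ row indices. Let $\mathbb P$ be a law for one matrix $Y_i$, and $\mathbb Q$ a law for a pair. In the *null experiment*, the $Y_i$ are i.i.d. with law $\mathbb P$. In the *planted experiment*, a uniformly chosen pair in $\mathcal I_1\times\mathcal I_2$ is replaced by an independent draw from $\mathbb Q$.

Fix $a>0$, an integer $\ell\ge2$, and $0\le\gamma<v\le1$. Put
$$\beta=\sqrt{1-v},\qquad d=2\ell,\qquad w=v+\beta^2\ell,\qquad \rho=\{a\log p/(nq)\}^{1/2}.$$
With $e_m$ the standard basis vectors, define the $d\times d$ matrices
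$$B_m=\{(1-\beta)I_\ell+\beta\ell\,e_me_m'\}\otimes I_2\quad(m=1,2),\qquad 
C_0=\sqrt{\gamma/v}\,(B_1B_2)^{1/2}\Big\{I_\ell\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}\Big\},$$
and let
$$K_\rho=\begin{pmatrix}B_1&C_0+\rho I_d\\ C_0'+\rho I_d&B_2\end{pmatrix}.$$
The matrix $C_0$ is antisymmetric, and $K_0$ is positive definite because $\gamma<v$. Direct calculation gives
$$\operatorname{tr}B_m=d,\qquad \operatorname{tr}B_m^2=dw,\qquad \operatorname{tr}B_1B_2=dv,\qquad \operatorname{tr}C_0C_0'=-\operatorname{tr}C_0^2=d\gamma.\tag{3}$$

Let $N=\lfloor q/d\rfloor$. The two laws are as follows.

- Under $\mathbb Q$, each country's pair of series consists of $N$ independent blocks with covariance $K_\rho$. All $2n$ series are then multiplied by one Haar orthogonal matrix of order $dN$.
- Under $\mathbb P$, each country's series consists of $N$ independent blocks with covariance $B_0$. All $n$ series are then multiplied by one Haar matrix. We take either $B_0=B_1$ and $w_0=w$, or $B_0=I_d$ and $w_0=1$.

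The remaining $q-dN$ time points are independent with unit variances. Under $\mathbb Q$ the two series have correlation $\rho$ at each of them.

Suppose that (C1) holds with $\lambda>0$ and that (C2) holds. Then $q\to\infty$ and $\rho\to0$. Given the rotations and the planted pair, the observations are i.i.d. Gaussian with covariance in a fixed $\mathcal S_\kappa$. For the planted pair,
$$a_{ii}=a_{jj}=1,\qquad r_{ij}=\rho,\qquad \omega_{ij}^2=\{v+o(1)\}q,\qquad \vartheta_{ij}=\{v-\gamma+o(1)\}/q.\tag{4}$$
Let $h(x)=x-1-\log x$ and
$$D=h(v-\gamma)+h(v+\gamma)+h\Big(\frac{w-\gamma}{w_0}\Big)+h\Big(\frac{w+\gamma}{w_0}\Big).$$
By Lemmas 4 and 5, the total variation distance between the two experiments tends to zero if
$$a+D/(2\lambda)<4.\tag{5}$$
A test of level $\alpha$ then has average power at most $\alpha+o(1)$ in the planted experiment. The same bound follows for its minimum power.

**Proof of Theorem 3.** If $c<2$, we use the classical construction instead. Let $\mathbb P$ be white noise, and let $\mathbb Q$ consist of $nq$ independent pairs with unit variances and correlation $\rho$, where $c^2<a<4$. Then $\mu_{ij}^2=a\log p$, and both marginals of $\mathbb Q$ equal $\mathbb P$. Under $\mathbb Q$, the log likelihood ratio has mean $\{a/2+o(1)\}\log p$ and variance $O(\log p)$. Lemma 4 applies.

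If $c\ge2$, then $\lambda>0$. Take $\ell=2$, $\gamma=0$ and $B_0=B_1$, so that $D=2h(v)$. For finite $\lambda$, the choice $v=(1+\lambda c^2)^{-1}$ gives
$$c^2v+D/(2\lambda)=\lambda^{-1}\log(1+\lambda c^2)<4 .$$
For $\lambda=\infty$, take any $v<4/c^2$. In both cases some $a>c^2v$ satisfies (5). By (4), $\mu_{ij}^2=\{a/v+o(1)\}\log p$, so the planted covariances eventually belong to $\mathcal U(c)$. ∎

**Proof of Theorem 4.** (i) Normalize $\operatorname{tr}B=q$ and put $\omega=\|B\|_F/q$, so that $\mu_{ij}=\sqrt n\,r_{ij}/\omega$. For nonzero positive semidefinite $F$, the variable $\operatorname{tr}(X_1FX_1')$ has mean $\operatorname{tr}A\operatorname{tr}(FB)$. Its variance divided by its squared mean is at most $2\operatorname{tr}A^2/(\operatorname{tr}A)^2=O(1/p)$. Apply this with $F=I_q$, with $F=B$, and conditionally with $F=X_2'X_2$. It follows that
$$\hat\omega=\frac{\|X_1X_2'\|_F}{\|X_1\|_F\|X_2\|_F}=\omega\{1+o_P(1)\}.$$
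Reject when $\max_{i<j}\sqrt n|\hat r_{ij}|/\hat\omega\ge(1+c/2)\sqrt{\log p}$.

Bernstein's inequality gives $\max_i|\hat a_{ii}/a_{ii}-1|=o_P(1)$. Under $H_0$, the variable $\operatorname{tr}(Y_iY_j')/(\sqrt n\,\omega_{ij})$ is a centered Gaussian quadratic form with variance 1 and eigenvalues $O\{(nq)^{-1/2}\}$. Its two-sided tail at $t=O(\sqrt{\log p})$ is therefore at most $2e^{-\{1-o(1)\}t^2/2}$. Since $1+c/2>2$, the size tends to zero. Since $1+c/2<c$, the variance bound in the proof of Theorem 2 shows that the power tends to one.

(ii) Take $\ell=2$, $\gamma=0$ and $B_0=I_d$. The null covariance is the identity. Given the rotation and the pair, the planted covariance is
$$I_q\otimes\bar A+\beta F\otimes\Delta=\frac12\sum_\pm(I_q\pm\sqrt\beta F)\otimes(\bar A\pm\sqrt\beta\Delta).$$
Here $\bar A=I_p+\rho(e_ie_j'+e_je_i')$, $\Delta=e_ie_i'-e_je_j'$, and $F$ is symmetric with eigenvalues in $\{0,\pm1\}$. As $\beta<1$, this covariance eventually lies in $\mathcal K_2$.

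Now $w=2-v$ and $D=-2\log\{v(2-v)\}$. If $c<c_2(\lambda)$, we can choose $v$ and $a>c^2v$ satisfying (5). This proves the lower bound.

At $v=1-u$, the expression defining $c_2^2$ equals $4+4u+O(u^2)$, so $c_2>2$. For finite $\lambda$, at $v=e^{-4\lambda}$ it equals
$$\frac{\log(2-v)}{\lambda v}\ge\frac{(1-v)\log2}{\lambda v}=c_\infty(\lambda)^2\log2 .$$
For $\lambda=\infty$, both constants are infinite. ∎

**Proof of Theorem 5.** Fix $K\ge1$ and apply Lemma 3 to each group with $x=3\log p+K$. For a given pair, let $\pi_g$ be proportional to $\vartheta_{ij}^{(g)}/n_g$, with $\pi_1+\pi_2=1$. Outside an event of probability $Ce^{-x}$, where $C$ is absolute,
$$T_{ij}^*=\frac{\mu_{ij}^*+\xi+o(x^{-1/2})}{S+o(x^{-1})},\qquad S^2=\pi_1\frac{\chi^2_{\nu_1}}{\nu_1}+\pi_2\frac{\chi^2_{\nu_2}}{\nu_2}.\tag{6}$$
Here $\xi$ is standard normal, the three variables are independent, and the errors are uniform.

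Let $\mu_{ij}^*=0$ and $0<t=O(\sqrt x)$. By (6), $|T_{ij}^*|\ge t$ implies $|\xi|\ge tS-o(x^{-1/2})$. Condition on $S$. If $tS>\sqrt{2x}+1$, this event eventually has probability at most $e^{-x}$. Otherwise the shift changes the normal tail by a factor $1+o(1)$, because the normal hazard rate at $u\ge0$ is at most $1+u$.

The function $s\mapsto P(|\xi|\ge t\sqrt s)$ is convex, and $\chi_\nu^2/\nu$ decreases in convex order as $\nu$ grows. Hence $P(|\xi|\ge tS)\le P(|t_{\nu^*}|\ge t)$, as in Mickey and Brown (1966). We obtain
$$P(|T_{ij}^*|\ge t)\le\{1+o(1)\}P(|t_{\nu^*}|\ge t)+Ce^{-K}p^{-3}.\tag{7}$$
By (1) and (C1\*), we may take $t=u_\alpha(\nu^*)$. Sum over the pairs, take the limit superior, and let $K\to\infty$. ∎

**Proof of Theorem 6.** Since $n\to\infty$, (6) gives $T_{ij}^*=\{\mu_{ij}^*+O_P(1)\}\{1+o_P(1)\}$ for the pair with the largest signal. Now use (2). ∎

**Proof of Theorem 7.** Assume $n=n_1\le n_2$. If $c<2$, combine the two groups' data on row $i$ into one unit and let $\mathbb P$ be white noise. Take $c^2<a<4$ and $\rho^2=a(n_1^{-1}+n_2^{-1})\log p/q$. Plant the correlations $\rho n_2/(n_1+n_2)$ and $-\rho n_1/(n_1+n_2)$ in the two groups. Then $\mu_{ij}^{*2}=\{a+o(1)\}\log p$, and the log likelihood ratio is $\{a/2+o_P(1)\}\log p$. The marginals are unchanged, so Lemma 4 applies.

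If $c\ge2$, then $\lambda>0$. Put $\theta=(1+2\lambda c^2)^{-1}$, or take $0<\theta<4/c^2$ if $\lambda=\infty$. As in the proof of Theorem 3,
$$c^2\theta+h(\theta)/(2\lambda)<4 .$$
Use the construction for group 1 with $v=(1+\theta)/2$, $\gamma=(1-\theta)/2$ and $B_0=B_1$. Then
$$D=h(\theta)-\log(1-\gamma^2/w^2)\to h(\theta)\qquad\text{as }\ell\to\infty.$$
We can therefore fix $\ell$ and $\varepsilon\in(0,1)$ such that $a=c^2(\theta+2\varepsilon)$ satisfies (5).

Group 2 has the same law in both experiments. Its entries are independent. Along rows in $\mathcal I_1$ their variances alternate between $1+\sqrt{1-\varepsilon}$ and $1-\sqrt{1-\varepsilon}$. Along the other rows they alternate in the opposite phase. Thus $R_A^{(2)}=I_p$, and $\vartheta_{ij}^{(2)}=\{\varepsilon+o(1)\}/q$ on $\mathcal I_1\times\mathcal I_2$.

The null experiment satisfies $H_0^*$. By (4), the planted pair eventually has
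$$\mu_{ij}^{*2}\ge\frac{a\log p}{\theta+\varepsilon+o(1)}\ge c^2\log p .\qquad∎$$

**Proof of Theorem 8.** Let $t=\tau\sqrt{\log p}$. By (1) and (7), each pair outside $\Psi^*$ is selected with probability $o(p^{-2})$.

For a pair in $\Psi^*$, assume by symmetry that $\mu_{ij}^*>0$. If it is missed, (6) gives $-\xi+tS\ge\mu_{ij}^*-o(1)$, apart from an event of probability $O(p^{-3})$. The left side has mean at most $t$. It is a Lipschitz function of a standard normal vector, with constant $(1+t^2/\nu^*)^{1/2}$. Gaussian concentration bounds the probability by
$$\exp\Big[-\Big\{\frac{(c-\tau)^2}{2(1+2\lambda\tau^2)}+o(1)\Big\}\log p\Big]=o(p^{-2}).$$
A union bound finishes the proof. ∎

## A.3 Lemmas and Their Proofs

Lemma 1 is the inequality behind Theorem 1.

**Lemma 1.** *Let $n\ge2$, and let $x_1,\dots,x_n\in[0,1)$ have mean $y$ with $y/(1-y)\ge12/(3n^2-8)$. Then*
$$\frac{\prod_k(1-x_k)^{n/2}}{n^{-1}\sum_kx_k(1-x_k)}\le\frac{(1-y)^{n^2/2}}{y(1-y)}.$$

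Lemmas 2 and 3 couple the two-sample statistic to normal and chi-square variables. In both, $\nu_0=n(n+1)/2-1$, and symmetric matrices carry the Frobenius inner product.

**Lemma 2.** *Let $g_s$ be finitely many independent $N(0,I_n)$ vectors, with $n\ge1$. Let $W=\sum_s\gamma_s(g_sg_s'-I_n)$, where $\sum_s\gamma_s^2=1/2$ and $\max_s\gamma_s^2\le1/r$. Let $x\ge1$ and $\eta=\{(n+x)/r\}^{1/2}$. Each of the following holds with probability at least $1-Ce^{-x}$, where $C$ is absolute.*

*(a) For a suitably coupled standard Gaussian element $Z$ of the space of symmetric matrices,*
$$|\operatorname{tr}(W-Z)|\le C(\eta+\eta^2)\sqrt{nx},\qquad \|W-Z\|_F\le C(\eta+\eta^2)(n+\sqrt x).$$

*(b) $\big|\|W^\circ\|_F-\sqrt{\nu_0}\big|\le C(1+\eta)\sqrt x$.*

**Lemma 3.** *Consider one group of size $n\ge2$ satisfying (C2\*). Suppose that $1\le x=O(n^2)$ and $x^5=o(nq)$. For each pair there are, on an extended probability space, independent variables $\xi\sim N(0,1)$ and $\zeta\sim(\chi^2_{\nu_0}/\nu_0)^{1/2}$ such that, with probability at least $1-Ce^{-x}$,*
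$$(n/\vartheta_{ij})^{1/2}(\hat r_{ij}-r_{ij})=\xi+o(x^{-1/2}),\qquad(\hat\vartheta_{ij}/\vartheta_{ij})^{1/2}=\zeta+o(x^{-1}).$$
*The constant $C$ is absolute, and the errors are uniform over pairs and covariances.*

Lemma 4 is a truncated second moment argument of the kind described by Ingster and Suslina (2003). Lemma 5 verifies its hypothesis.

**Lemma 4.** *Let $L=d\mathbb Q/d(\mathbb P\otimes\mathbb P)$, and let $L_1,L_2$ be the densities of the marginals of $\mathbb Q$ with respect to $\mathbb P$. Suppose that $p\to\infty$ and, for a fixed $\delta>0$,*
$$\mathbb Q\big(L\le p^{2-2\delta},\ L_1\le p^{1-\delta},\ L_2\le p^{1-\delta}\big)\to1 .$$
*Then the total variation distance between the null and planted experiments tends to zero.*

**Lemma 5.** *Suppose that (C1) holds with $\lambda>0$, and that (C2) and (5) hold. Then the laws constructed in Section A.2 satisfy the hypothesis of Lemma 4.*

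**Proof of Lemma 1.** Put $\delta=y/(1-y)$ and $1+u_k=(1-x_k)/(1-y)$. Then $\sum_ku_k=0$ and $-1<u_k\le\delta$. The weights
$$w_k=\frac{x_k}{ny}=\frac{\delta-u_k}{n\delta}$$
are nonnegative and sum to one. The claim is $\prod_k(1+u_k)^{n/2}\le\sum_kw_k(1+u_k)$. By the weighted arithmetic–geometric mean inequality, it suffices to prove $\sum_k(n/2-w_k)\log(1+u_k)\le0$. Equivalently, we need
$$\sum_k(K+u_k)\log(1+u_k)\le0,\qquad K=(n^2/2-1)\delta .$$
The hypothesis says that $K\ge2+\delta/3$.

For $u>-1$ we have $\log(1+u)\le u(6+u)/(6+4u)$. Indeed, the difference between the right and left sides vanishes at zero and has derivative $4u^3/\{(1+u)(6+4u)^2\}$. Hence, for $-1<u\le\delta$,
$$(K+u)\log(1+u)-Ku\le\frac{u^2(6+u-3K)}{6+4u}\le0 .$$
Sum over $u=u_k$. ∎

**Proof of Lemma 2.** We use a martingale embedding, in the spirit of Eldan, Mikulincer and Zhai (2020). Write $g_s=b_s(1)$ for independent Brownian motions $b_s$, and let
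$$S_u=2\sum_s\gamma_s^2\,b_s(u)b_s(u)'.$$
Then $S_u$ has the law of $uS_1$, and $ES_1=I_n$. Bernstein's inequality on a $1/4$-net of the unit sphere, of size at most $9^n$, gives
$$\big\|\,\|S_1-I_n\|_2\big\|_{L^{2x}}\le C(\eta+\eta^2).\tag{8}$$

(a) By Itô's formula, the martingale $\sum_s\gamma_s\{b_s(u)b_s(u)'-uI_n\}$ has instantaneous covariance operator $\mathcal Q_u(U)=S_uU+US_u$. On an extended space there is therefore a standard Brownian motion $\mathcal B$ in the symmetric matrices such that $W=\int_0^1\mathcal Q_u^{1/2}d\mathcal B_u$. Set $Z=\int_0^1\sqrt{2u}\,d\mathcal B_u$, which is standard Gaussian.

For a unit matrix $U$, the martingale with terminal value $\langle U,W-Z\rangle$ has quadratic variation at most
$$V=\int_0^1\|\mathcal Q_u^{1/2}-\sqrt{2u}\,\mathrm{Id}\|_2^2\,du\le\int_0^1\frac2u\|S_u-uI_n\|_2^2\,du .$$
By (8) and the inequalities of Minkowski and Markov, $V\le V_0=C(\eta+\eta^2)^2$ with probability at least $1-e^{-x}$. The exponential martingale inequality gives
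$$P\big(|\langle U,W-Z\rangle|\ge t,\ V\le V_0\big)\le2e^{-t^2/(2V_0)}.$$
Apply this to $U=I_n/\sqrt n$, and to a $1/2$-net of unit matrices of size at most $5^{n^2}$.

(b) The covariance operator of $W$ is the identity, so $F=\|W^\circ\|_F$ satisfies $EF^2=\nu_0$. As a function of the $g_s$,
$$|\nabla F|^2\le\sup_{\|U\|_F=1}4\sum_s\gamma_s^2|Ug_s|^2\le2\|S_1\|_2 .$$
For Gaussian variables and $m\ge2$, one has $\|F-EF\|_{L^m}\le C\sqrt m\,\|\,|\nabla F|\,\|_{L^m}$ (Pisier, 1986). With $m=2$, this and (8) give $|EF-\sqrt{\nu_0}|\le C(1+\eta)$. With $m=2x$, Markov's inequality gives the claim. ∎

**Proof of Lemma 3.** By scale invariance, assume $a_{ii}=a_{jj}=1$. Put
$$\Gamma_1=\frac{Y_iY_i'}q,\quad \Gamma_2=\frac{Y_jY_j'}q,\quad \Gamma_3=\frac{Y_iY_j'+Y_jY_i'}{2q},\quad \Gamma=\Gamma_3-\frac{r_{ij}}2(\Gamma_1+\Gamma_2).$$
Each matrix has the form $(Y_i,Y_j)F(Y_i,Y_j)'$, with $F$ symmetric, $\|F\|_2\le1/q$ and $\|F\|_F^2\ge1/(2q)$. By (C2\*) and diagonalization, each can be written as $\sum_s\gamma_sg_sg_s'$ with $\max_s|\gamma_s|=O(1/q)$ and $\sum_s\gamma_s^2\asymp1/q$. After centering and scaling, Lemma 2 applies with $r\asymp q$. In particular, it applies to $W=\Gamma/\vartheta_{ij}^{1/2}$, since $E\Gamma=0$ and each diagonal entry of $\Gamma$ has variance $\vartheta_{ij}\asymp1/q$.

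All bounds below hold outside an event of probability $Ce^{-x}$. First note that
$$\frac{\eta\sqrt x}{n}=O\Big(\sqrt{\frac x{nq}}+\frac x{n\sqrt q}\Big)=o(x^{-1}).\tag{9}$$
Lemma 2(b) and $x=O(n^2)$ then give $\|\Gamma_m^\circ\|_F=O(\sqrt{\nu_0/q})$ for $m=1,2,3$.

By Bernstein's inequality, the errors of $\hat a_{ii},\hat a_{jj},\hat a_{ij}$ are $O(\epsilon)$, where $\epsilon=\{x/(nq)\}^{1/2}$. A Taylor expansion gives $\hat r_{ij}-r_{ij}=\operatorname{tr}\Gamma/n+O(\epsilon^2)$. Since $\hat\Gamma_{ij}$ is traceless, it is a combination of the $\Gamma_m^\circ$, with coefficients within $O(\epsilon)$ of those of $\Gamma^\circ$. Therefore
$$(n/\vartheta_{ij})^{1/2}(\hat r_{ij}-r_{ij})=\frac{\operatorname{tr}W}{\sqrt n}+o(x^{-1/2}),\qquad 
(\hat\vartheta_{ij}/\vartheta_{ij})^{1/2}=\frac{\|W^\circ\|_F}{\sqrt{\nu_0}}+o(x^{-1}).$$

Let $k=(nq/x^5)^{1/4}$, which tends to infinity. There are two cases.

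If $n<kx^{3/2}$, then $\eta^2=O\{n(n+x)/(nq)\}=O\{(kx)^{-2}\}$. Apply Lemma 2(a), and take $\xi=\operatorname{tr}Z/\sqrt n$ and $\zeta=\|Z^\circ\|_F/\sqrt{\nu_0}$. These are independent. The coupling errors are $O(\eta\sqrt x)=o(x^{-1/2})$ and $O(\eta)=o(x^{-1})$.

If $n\ge kx^{3/2}$, apply Lemma 2(a) in dimension one to $\operatorname{tr}W/\sqrt n$, for which $r\asymp nq$. This gives $\xi$ with error $O(x/\sqrt{nq})=o(x^{-1/2})$. Take $\zeta$ independent of everything else. By Lemma 2(b), (9) and Gaussian concentration, both $\|W^\circ\|_F/\sqrt{\nu_0}$ and $\zeta$ are within $O(\sqrt x/n)+o(x^{-1})=o(x^{-1})$ of one. ∎

**Proof of Lemma 4.** Let $\tilde L_{ij}$ be $L(Y_i,Y_j)$ times the indicator of the event in the hypothesis. Expectations refer to the null experiment. Then $E\tilde L_{ij}\to1$ and $E\tilde L_{ij}^2\le p^{2-2\delta}$.

Terms with disjoint pairs are independent. For $j\ne j'$,
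$$E\tilde L_{ij}\tilde L_{ij'}=E\{E(\tilde L_{ij}\mid Y_i)^2\}\le p^{1-\delta},$$
because $E(\tilde L_{ij}\mid Y_i)\le L_1I(L_1\le p^{1-\delta})$. The same bound holds for a shared second index. Thus the average of the $\tilde L_{ij}$ over $\mathcal I_1\times\mathcal I_2$ has variance $O(p^{-\delta})$.

This average differs from the likelihood ratio of the planted experiment by $1-E\tilde L_{ij}=o(1)$ in $L^1$. That ratio therefore tends to one in $L^1$. ∎

**Proof of Lemma 5.** The assumptions give
$$n^2=O(\log p),\qquad n\log p=o(q),\qquad n^3=o(q),\qquad n^2\rho^2=o(1).$$
The leftover time points contribute $o_P(1)$ to $\log L$, since $n\rho^2\to0$. They contribute nothing to $L_1$ and $L_2$. We may therefore assume $q=dN$.

Both $\mathbb Q$ and $\mathbb P\otimes\mathbb P$ are invariant under a common right rotation. Hence $L=f_1/f_0$, where $f_1$ and $f_0$ are their respective densities for the Gram matrices
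$$G_m=\frac{Y_mY_m'-qI_n}{\sqrt q}\quad(m=1,2),\qquad H=\frac{Y_1Y_2'}{\sqrt q}.$$
All $O_P$ and $o_P$ statements below refer to $\mathbb Q$. We use the fact that if $\int|f-g|\to0$, then $f/g\to1$ in probability under $f$.

*Step 1: the planted density.* A Wishart matrix of order $k$ with $N$ degrees of freedom is within $o(1)$ in total variation of the Gaussian symmetric matrix with the same mean and covariance, provided $k^3/N\to0$ (Jiang and Li, 2015; Bubeck et al., 2016). The result is stated there for identity scale and extends to any positive definite scale by congruence.

Before rotation, the blocks form $N$ i.i.d. Gaussian vectors with covariance $I_n\otimes K_\rho$. The triple $(G_1,G_2,H)$ is an affine function of their Wishart matrix, which has order $2dn$. Replace that matrix by its Gaussian approximation. Then replace $K_\rho$ by $K_0$ in the covariance of the approximation, keeping its mean. The second replacement changes variances by factors $1+O(\rho)$ in $O(n^2)$ dimensions, so it costs $O(n^2\rho^2)=o(1)$ in Kullback–Leibler divergence.

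Thus $f_1$ is within $o(1)$ in total variation of a Gaussian density $\tilde f_1$. By Wick's formula, (3) and $\operatorname{tr}B_mC_0=0$, the four components
$$\frac{G_1+G_2}{\sqrt2},\qquad\frac{G_1-G_2}{\sqrt2},\qquad\frac{H+H'}2,\qquad\frac{H-H'}2$$
are independent and isotropic under $\tilde f_1$. Their variances per orthonormal coordinate are
$$2(w+\gamma),\qquad 2(w-\gamma),\qquad v-\gamma,\qquad v+\gamma .$$
The third component has mean $\rho\sqrt q\,I_n$, of squared norm $a\log p$. The others are centered. In particular,
$$\|G_1\|_F^2+\|G_2\|_F^2+\|H\|_F^2=O_P(\log p).\tag{10}$$

Let $\tilde f_0$ be the centered Gaussian density with variances $2w_0,2w_0,1,1$. Each component has dimension $n^2/2+O(n)$. Under $\tilde f_1$, the variable $\log(\tilde f_1/\tilde f_0)$ therefore has mean $\frac a2\log p+\frac{n^2}4D+O(n)$ and variance $O(\log p)$. Hence
$$\log(f_1/\tilde f_0)=\Big\{\frac a2+\frac D{4\lambda}+o_P(1)\Big\}\log p.\tag{11}$$

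*Step 2: the null marginals.* Write $f_0=\varphi(G_1)\varphi(G_2)\psi(H\mid G_1,G_2)$, and let $\tilde\varphi$ be the corresponding marginal of $\tilde f_0$. We claim that
$$\log\varphi(G_m)=\log\tilde\varphi(G_m)+o_P(\log p).\tag{12}$$
If $B_0=B_1$, both marginals of $\mathbb Q$ equal $\mathbb P$, because $B_1$ and $B_2$ have the same spectrum. Then (12) follows from Step 1.

If $B_0=I_d$, then $\varphi(G)$ is proportional to $\det(I_n+G/\sqrt q)^{(q-n-1)/2}e^{-\sqrt q\operatorname{tr}G/2}$. On any ball $\|G\|_F^2\le C\log p$, a Taylor expansion gives
$$\log\varphi(G)=\text{const}-\frac{\|G\|_F^2}4+O\Big(\frac{n^{3/2}\|G\|_F+\|G\|_F^3}{\sqrt q}\Big).$$
The remainder is $o(\log p)$. For large $C$, the ball has probability at least $1/2$ under both $\varphi$ and $\tilde\varphi$. Integrating over it shows that the constant equals the Gaussian one up to $o(\log p)$. With (10), this proves (12).

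*Step 3: the null conditional density.* Let $E_m=(I_n+G_m/\sqrt q)^{1/2}$. Under $\mathbb P\otimes\mathbb P$, rotational invariance gives $H=\sqrt q\,E_1UE_2$. Here $U$ is independent of $(G_1,G_2)$ and distributed as an $n\times n$ corner of a Haar orthogonal matrix of order $q$. For $q\ge2n$ its density on $\{\|U\|_2<1\}$ is
$$c_{n,q}\det(I_n-UU')^{(q-2n-1)/2}$$
(Eaton, 1989, Chapter 7). Since $\det(I_n-UU')\le e^{-\|U\|_F^2}$, for $q>2n+1$ we have
$$c_{n,q}\ge\{(q-2n-1)/(2\pi)\}^{n^2/2}.$$

By (10), under $\mathbb Q$ we have $\|E_m-I_n\|_2=o_P(1)$ and $\|H\|_2/\sqrt q=o_P(1)$. The Jacobian factor $(\det E_1\det E_2)^{-n}$ is thus $e^{o_P(n^2)}$, and
$$\log\psi(H\mid G_1,G_2)\ge-\frac{n^2}2\log(2\pi)-\frac{\|H\|_F^2}2-o_P(\log p).$$
Together with (12), this gives $\log f_0\ge\log\tilde f_0-o_P(\log p)$. By (11),
$$\log L\le\Big\{\frac a2+\frac D{4\lambda}+o_P(1)\Big\}\log p .$$

Finally, Step 1 applied to one marginal, together with (12), gives
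$$\log L_m=\frac{n^2}4h(w/w_0)+o_P(\log p)\le\Big\{\frac D{8\lambda}+o_P(1)\Big\}\log p,$$
where the inequality uses the convexity and nonnegativity of $h$. By (5), the two limiting coefficients are less than 2 and 1 respectively. The hypothesis of Lemma 4 follows. ∎
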